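# The Price of Public Deployment in Private Performative Prediction: Tight Bounds and the Optimality of Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a learner observes how people respond to a model only by deploying it. Deployed models are public, so a private learner must protect its queries as well as its answer. We determine the cost of this constraint, up to absolute constants, for strongly convex losses in high dimension and under strong performative effects.

Let $\tilde\mu=\mu-L\beta$ be the stability margin, $\kappa=\mu/\tilde\mu$, and $\phi=\sqrt{d\log(1/\delta)}/(m\varepsilon)$. Suppose the gradients of the $m$ individuals have $p$th moment at most $\sigma^p$ at the stable point. From initial distance $\sigma/\tilde\mu$, the minimax error is of order
$$\frac{\sigma}{\tilde\mu}\min\{1,\ \phi+\kappa\phi^2\}^{1-1/p}.$$
The term $\kappa\phi^2$ disappears if intermediate deployments can be hidden. We also determine the dependence on an arbitrary initial distance. Clipped gradient descent with a shrinking threshold attains these rates, so no bias correction can improve them. The same proof gives the optimal rate for static smooth, strongly convex optimization with private iterates.

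## 1 Introduction

A model is *performatively stable* if it minimizes the risk on the data generated in response to it (Perdomo et al., 2020). Suppose the loss is $\mu$-strongly convex with $L$-Lipschitz gradients, and the data have sensitivity $\beta<\mu/L$. Then stochastic gradient methods find the stable model (Mendler-Dünner et al., 2020), with an asymptotic error governed by the gradient noise at that model (Cutler et al., 2024). Recent non-private work studies the computational cost of stability (Anagnostides et al., 2026) and the number of deployments it needs (Farina and Perdomo, 2026).

Li, Yemini and Wai (2024) studied this problem under differential privacy (DP). They showed that projected clipped SGD has squared bias of order $(\mu-L\beta)^{-2}$, an effect they call *bias amplification*. As a remedy they analyzed the error-feedback method DiceSGD of Zhang et al. (2024). Their lower bound concerns one algorithm, as does the static bound of Koloskova et al. (2023). It leaves open how much amplification is forced by privacy itself.

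Static private optimization does not answer this question. A curator with static data can evaluate the losses anywhere, in secret. A performative learner sees responses only at models it has shown to the population. Our contributions are as follows.

- We prove a lower bound for **every** private learner with public deployments, even one with secret memory and unlimited computation. Close to the stability threshold, and until it saturates, the squared error grows as $(\mu-L\beta)^{-4+2/p}$.
- We prove a matching upper bound for clipped gradient descent. It needs no error feedback and no uniform gradient bound.
- We show that hiding the intermediate deployments restores the exponent $-2$. If all individuals share the stable point, a hidden learner needs $O(\log(1/\delta)/\varepsilon)$ individuals for any accuracy. A public learner needs $\Theta\big(\sqrt{\kappa d\log(R/\alpha)\log(1/\delta)}/\varepsilon\big)$ to reduce the error from $R$ to $\alpha$.
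- For static problems, we show that ordinary clipped gradient descent is optimal among first-order methods with private iterates, including its dependence on the condition number.

The closest lower bound we know is that of Menart and Nikolov (2025). They bound the number of gradient evaluations made by a method that sees only privatized oracle replies. Our learner sees exact replies, and we bound the number of *individuals*. Our proof combines tracing attacks (Bun et al., 2014; Dwork et al., 2015), the replication argument of Steinke and Ullman (2016), and smoothed maxima that reveal one piece at a time (Guzmán and Nemirovski, 2015; Bubeck et al., 2019).

Our algorithm uses localization (Feldman et al., 2020). Shrinking gradient bounds and Lipschitz envelopes were used for static interpolation problems by Asi et al. (2022). The new point in the upper bound is the size of the threshold.

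§2 gives the model, §3 treats public deployment, and §4 treats hidden deployment. Proofs are in the appendices.

**Notations.** Norms are Euclidean, $\Pi_V$ is the projection onto $V$, and $a_+=\max\{a,0\}$. The symbols $O(\cdot)$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ is a sufficiently large absolute constant.

## 2 Problem Setup

We use the fixed-database model of Li et al. (2024) with deterministic responses. The record of individual $i\in[m]$ is a map $z_i(\cdot)$, and $z_i(\theta)$ is the data point produced when $\theta\in\mathbb R^d$ is deployed. Neighboring databases differ in one record. For a known loss $\ell$, write
$$F_i(\theta)=\nabla\ell(\theta;z_i(\theta)),$$
where the gradient is taken in the first argument.

**Definition 1.** A model $\theta_{PS}$ is *performatively stable* if $\sum_iF_i(\theta_{PS})=0$.

A learner adaptively deploys $\theta_1,\dots,\theta_T$, and $\theta_T$ is its answer. After deploying $\theta_t$, it observes $z_1(\theta_t),\dots,z_m(\theta_t)$ exactly.

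**Definition 2.** A learner is *private with public deployment* if $(\theta_1,\dots,\theta_T)$ is $(\varepsilon,\delta)$-DP. That is, $\Pr_S(E)\le e^\varepsilon\Pr_{S'}(E)+\delta$ for all neighbors $S,S'$ and all sets $E$ of sequences. It is *private with hidden deployment* if this is required only of $\theta_T$.

The public notion is the one used by Li et al. (2024). Throughout, $\varepsilon\le1$, $\delta\le1/e$, and
$$\Lambda=\log(1/\delta),\qquad m_0=\sqrt{d\Lambda}/\varepsilon .$$

We consider two ways to replace $F_i(\theta)$ by a vector $\hat g_i(\theta)$ of norm at most $c$.

- *Ordinary clipping:* $\hat g_i(\theta)=\min\{1,c/\|F_i(\theta)\|\}\,F_i(\theta)$.
- *Envelope clipping:* $\hat g_i(\theta)=\nabla\ell(y;z_i(\theta))$, where $y$ minimizes $\ell(y;z_i(\theta))+c\|\theta-y\|$.

Both use only the response to $\theta$, and both return $F_i(\theta)$ when $\|F_i(\theta)\|\le c$.

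## 3 Main Results for Public Deployment

The first three assumptions define the admissible records. Privacy must hold for all databases of such records.

**A1.** For every $z$, the loss $\ell(\cdot;z)$ is $\mu$-strongly convex.

**A2.** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.

**A3.** Every $z_i(\cdot)$ is $\beta$-Lipschitz, and $\tilde\mu:=\mu-L\beta>0$.

These are per-individual versions of the usual conditions. In particular, A3 implies $\beta$-sensitivity in the Euclidean Wasserstein-1 distance, so our lower bound also holds under that weaker condition. Each $F_i$ is Lipschitz and strongly monotone (Lemma 1), so $\theta_{PS}$ exists and is unique.

The last assumption is used only for accuracy. Put $g_i^\star=F_i(\theta_{PS})$ and fix $p\in[2,\infty]$.

**A4.** $\|\theta_{PS}\|\le R$ and $\big(\frac1m\sum_i\|g_i^\star\|^p\big)^{1/p}\le\sigma$. For $p=\infty$, the second condition means $\max_i\|g_i^\star\|\le\sigma$.

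This restricts gradients only at the stable point. With A1–A3 it implies the quadratic growth bound on which Li et al. (2024) base their analysis of DiceSGD.

A learner is *$\alpha$-accurate* if $\|\theta_T-\theta_{PS}\|\le\alpha$ with probability at least $2/3$ on every database satisfying A4. For $\alpha\le R/2$, define
$$s=\max\Big\{\frac{\sigma}{\tilde\mu\alpha},\Big(\frac{\sigma}{\tilde\mu\alpha}\Big)^{\frac p{p-1}}\Big\},\qquad
\Psi(\kappa)=s+\sqrt{\kappa s}+\sqrt{\kappa\log(R/\alpha)}. \tag{1}$$
The quantity $m_0s$ is the familiar cost of static private estimation at curvature $\tilde\mu$ (cf. Bassily et al., 2014; Barber and Duchi, 2014). The other two terms turn out to be the price of public deployment.

### 3.1 Analysis of Phased Clipped Gradient Descent

Set $M=L$ for ordinary clipping and $M=\mu$ for envelope clipping. Let
$$G=64s\tilde\mu\alpha,\qquad K=\lceil\log_2(R/\alpha)\rceil,\qquad \bar d=d+\log(20K).$$

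**Algorithm 1.** Start from $\bar\theta_0=0$. For $k=0,\dots,K-1$:

1. Set $r_k=2^{-k}R$ and
$$c_k^2=4G^2+32M(Gr_k+\tilde\mu r_k^2),\qquad N_k=\Big\lceil\Big(\frac{112c_k}{\tilde\mu r_k}\Big)^2\Big\rceil,\qquad \gamma_k=\frac{r_k}{4c_k\sqrt{N_k}}. \tag{2}$$
2. Let $\mathcal X_k$ be the ball of radius $r_k$ around $\bar\theta_k$. Starting from $\theta=\bar\theta_k$, repeat $N_k$ times: deploy $\theta$, clip at level $c_k$, and update
$$\theta\leftarrow\Pi_{\mathcal X_k}\Big(\theta-\gamma_k\Big[\frac1m\sum_i\hat g_i(\theta)+\zeta\Big]\Big),\qquad \zeta\sim\mathcal N\big(0,(c_k^2/\bar d)I\big).$$
3. Let $\bar\theta_{k+1}$ be the average of these $N_k$ deployed models.

Output $\bar\theta_K$.

**Theorem 1 (Upper bound).** *Under A1–A3, Algorithm 1 is $\alpha$-accurate and uses $O(\Psi(M/\tilde\mu)^2)$ deployments. It is private with public deployment whenever*
$$m\ \ge\ C\,\frac{\sqrt{\bar d\Lambda}}{\varepsilon}\,\Psi(M/\tilde\mu).$$

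The proof is in §B. Gradients at distance $r$ from $\theta_{PS}$ can have norm of order $Lr$, which may be far above the threshold (2). Clipping them does no harm, because a large gradient has a correspondingly large component in the useful direction.

### 3.2 A Lower Bound for All Learners

**Theorem 2 (Lower bound).** *Let $L\ge\mu$, $\mu/(2L)\le\beta<\mu/L$ and $\kappa=\mu/\tilde\mu$. Put $H=\log\frac{RT}{\alpha\delta}$, and suppose that*
$$\alpha\le R/C,\qquad \delta\le(100m)^{-2},\qquad d\ge C(\kappa H+H^3).$$
*There is a quadratic loss satisfying A1–A2 for which every $\alpha$-accurate learner that is private with $T$ public deployments has*
$$m\ \gtrsim\ m_0\,\Psi(\kappa).$$

The proof is in §C. In this range $\bar d\le2d$, so Algorithm 1 with envelope clipping is **optimal up to an absolute constant**. Ordinary clipping is optimal when $L/\mu=O(1)$.

The theorem permits a number of deployments exponential in $\min\{d/\kappa,d^{1/3}\}$. It covers subsampling, correlated noise and secret error feedback. In particular, it applies to DiceSGD whenever its iterates are private.

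**Corollary 1 (Amplification).** *Let $R=\sigma/\tilde\mu>0$ and $\phi=m_0/m$. In the range of Theorem 2, allowing at least the number of deployments in Theorem 1, the optimal accuracy is*
$$\alpha^\star\asymp\frac{\sigma}{\tilde\mu}\min\{1,\ \phi+\kappa\phi^2\}^{1-1/p}. \tag{3}$$

Here $\log(R/\alpha)\le s$, so (3) follows by solving $s+\sqrt{\kappa s}\asymp1/\phi$. The answer $0$ attains accuracy $R$.

As $\beta$ increases with $\phi<1$ fixed, there are three regimes.

| Regime | Optimal squared error | Dependence on $\tilde\mu$ |
|---|---|---|
| $\kappa\le\phi^{-1}$ | $(\sigma/\tilde\mu)^2\phi^{2-2/p}$ | $\tilde\mu^{-2}$ |
| $\phi^{-1}\le\kappa\le\phi^{-2}$ | $(\sigma/\tilde\mu)^2(\kappa\phi^2)^{2-2/p}$ | $\tilde\mu^{-3}$ if $p=2$; $\tilde\mu^{-4}$ if $p=\infty$ |
| $\kappa\ge\phi^{-2}$ | $R^2$ | same order as the initial error |

The hard instances are gradient fields, so they also give a result without performativity.

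**Corollary 2 (Static optimization).** *Let the records be $\mu$-strongly convex, $L$-smooth functions with $L\ge2\mu$. Suppose the learner receives their values and gradients at its queries, and the query sequence must be private. Then Theorem 2 holds with $\tilde\mu=\mu$ and $\kappa=L/\mu$, where $\theta_{PS}$ is the empirical minimizer. Algorithm 1 with ordinary clipping matches this bound.*

## 4 Removing the Extra Cost by Hidden Deployment

**Theorem 3.** *Under A1–A3, suppose that*
$$m\ \ge\ C\,(m_0\,s+\Lambda/\varepsilon).$$
*Then there is an $\alpha$-accurate learner that is private with hidden deployment. Its number of deployments is polynomial in $m$, $L/\tilde\mu$ and $\log(dR/\alpha)$.*

The proof is in §D. Both terms of (1) that contain $\kappa$ have disappeared. When $s\asymp1$, public deployment therefore multiplies the required database size by at least order $\sqrt{\kappa\log(R/\alpha)}$. When $\sigma=0$, it also introduces a dependence on the dimension.

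The hidden learner probes each individual at a model tailored to that individual. This limits their influence without destroying monotonicity. Such a model depends heavily on one record and cannot be published. Theorem 2 shows that no public substitute achieves the same rate.

**Conclusions.** Publishing the deployed models creates an amplification beyond the loss of curvature from $\mu$ to $\mu-L\beta$. Properly scheduled clipping incurs only this unavoidable cost. Our algorithms assume known problem parameters. We have not determined the optimal rate as $\beta\to0$, in low dimension, or for non-convex losses.

## A Useful Facts

**Fact 1** (Bun and Steinke, 2016; Dwork and Roth, 2014).

(i) Suppose adaptively chosen statistics have fixed Euclidean sensitivity bounds $\Delta_t$ and are released with noise $\mathcal N(0,v_t^2I)$. If $\sum_t\Delta_t^2/v_t^2\le\varepsilon^2/(5\Lambda)$, the releases are jointly $(\varepsilon,\delta)$-DP.

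(ii) For an $(\varepsilon,\delta)$-DP mechanism and databases differing in $k$ records, $\Pr_S(E)\le e^{k\varepsilon}(\Pr_{S'}(E)+k\delta)$.

**Fact 2** (Gaussian tails). Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,v^2I)$ vectors. Let $V$ be a fixed subspace, and let $w_j$ be determined by $\xi_1,\dots,\xi_{j-1}$, with $\|w_j\|\le1$. Each of the events
$$\|\Pi_V\xi_1\|>v(\sqrt{\dim V}+\lambda),\qquad \sum_{j\le J}\langle w_j,\xi_j\rangle>\lambda v\sqrt J$$
has probability at most $e^{-\lambda^2/2}$.

**Lemma 1.** *Let $e=\theta-\theta'$ and $D=F_i(\theta)-F_i(\theta')$. Then $\langle D,e\rangle\ge\tilde\mu\|e\|^2$ and $\langle D,e\rangle\ge\|D\|^2/(2L)$. In particular, $F_i$ is $2L$-Lipschitz.*

*Proof.* Put $P=\nabla\ell(\theta;z_i(\theta'))-\nabla\ell(\theta';z_i(\theta'))-\mu e$ and $Q=D-P$. The function $\ell(\cdot;z)-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Hence $\langle P,e\rangle\ge0$ and $\|P\|^2\le(L-\mu)\langle P,e\rangle$.

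By A2–A3, $\|Q-\mu e\|\le L\beta\|e\|\le\mu\|e\|$. This gives $\langle Q,e\rangle\ge\tilde\mu\|e\|^2$ and $\|Q\|^2\le2\mu\langle Q,e\rangle$. The first claim follows by addition. By Cauchy–Schwarz, $(\|P\|+\|Q\|)^2\le(L+\mu)\langle D,e\rangle$, which gives the second. ∎

Call individual $i$ an *outlier* if $\|g_i^\star\|>G$.

**Lemma 2.** *(i) Under A4, at most half of the individuals are outliers, and $\frac1m\sum_{\rm outliers}\|g_i^\star\|\le\tilde\mu\alpha/64$.*

*(ii) Let $s,B\ge1$. If the norms $\|g_i^\star\|$ have maximum at most $s\tilde\mu\alpha/B$ and average at most $B\tilde\mu\alpha$, then the moment bound in A4 holds.*

*Proof.* The cases $p=\infty$ and $\sigma=0$ are immediate. Otherwise, $s^{p-1}\ge(\sigma/\tilde\mu\alpha)^p$, with equality if $s\ge1$. For (i), use Markov's inequality with $G\ge64\sigma$, and bound the stated average by $\sigma^p/G^{p-1}$. For (ii), the $p$th moment is at most $(\tilde\mu\alpha)^ps^{p-1}B^{2-p}\le\sigma^p$. ∎

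## B Proof of Theorem 1

**Lemma 3.** *Let $e=\theta-\theta_{PS}$ satisfy $\|e\|\le2r$, and let $c^2=4G^2+32M(Gr+\tilde\mu r^2)$. For either clipping rule,*
$$\langle\hat g_i(\theta)-g_i^\star,e\rangle\ \ge\ \begin{cases}\tilde\mu\|e\|^2&\text{if }\|g_i^\star\|\le G,\\ -2\|g_i^\star\|\,\|e\|&\text{otherwise.}\end{cases}$$

*Proof.* Drop the index $i$ and put $g=F(\theta)$. If $\|g\|\le c$, Lemma 1 applies directly. Assume $\|g\|>c$.

*Ordinary clipping.* Lemma 1 gives $\langle g,e\rangle\ge-\|g^\star\|\|e\|$. Shrinking $g$ preserves this inequality, which proves the second case.

If $\|g^\star\|\le G\le c/2$, then $\|g-g^\star\|\ge\|g\|/2$. Lemma 1 now gives $\langle g,e\rangle\ge\|g\|^2/(8L)-G\|e\|$. Multiplying by $c/\|g\|$ and subtracting $\langle g^\star,e\rangle$,
$$\langle\hat g-g^\star,e\rangle\ge\frac{c^2}{8L}-2G\|e\|\ge4\tilde\mu r^2\ge\tilde\mu\|e\|^2 .$$

*Envelope clipping.* Optimality of $y$ gives $\theta-y=\lambda\hat g$ with $\lambda>0$ and $\|\hat g\|=c$. Put $e'=y-\theta_{PS}=e-\lambda\hat g$. By A1–A3,
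$$\langle\hat g-g^\star,e'\rangle\ge\mu\|e'\|^2-L\beta\|e\|\|e'\|\ge\tilde\mu\|e\|^2+\Big(\mu-\frac{L\beta}2\Big)(\|e'\|^2-\|e\|^2).$$
Since $\|e'\|^2-\|e\|^2\ge-2\lambda\langle\hat g,e\rangle_+$, we obtain
$$\langle\hat g-g^\star,e\rangle\ge\tilde\mu\|e\|^2+\lambda\big(c^2-c\|g^\star\|-2\mu\langle\hat g,e\rangle_+\big). \tag{4}$$

Suppose $\|g^\star\|\le G$. If $\langle\hat g,e\rangle\ge G\|e\|+\tilde\mu\|e\|^2$, the claim is immediate. Otherwise the bracket in (4) is at least $c^2/2-8\mu(Gr+\tilde\mu r^2)\ge0$.

For an outlier, the claim is immediate if $\|g^\star\|\ge c$ or $\langle\hat g,e\rangle\ge0$. Otherwise the bracket is again nonnegative. ∎

**Accuracy.** Consider one phase and drop the index $k$. Condition on a past in which $\|\bar\theta_k-\theta_{PS}\|\le r$. The iterates then have errors $e_t$ of norm at most $2r$. Let $h_t$ be the average clipped gradient. Since $\sum_ig_i^\star=0$ and $\alpha\le r$, Lemmas 2 and 3 give
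$$\langle h_t,e_t\rangle\ge\frac{\tilde\mu}2\|e_t\|^2-\frac{\tilde\mu r^2}{16}. \tag{5}$$

By Fact 2, with probability at least $1-2e^{-\bar d}$,
$$\sum_t\|\zeta_t\|^2\le9c^2N,\qquad -\sum_t\langle\zeta_t,e_t\rangle\le3rc\sqrt N .$$
Projection does not increase the distance to $\theta_{PS}\in\mathcal X_k$. Expanding $\|e_{t+1}\|^2$ and summing therefore gives
$$\sum_t\langle h_t+\zeta_t,e_t\rangle\le\frac{r^2}{2\gamma}+\frac\gamma2\,16c^2N=4rc\sqrt N .$$
Thus $\frac1N\sum_t\langle h_t,e_t\rangle\le7rc/\sqrt N\le\tilde\mu r^2/16$. By (5) and Jensen's inequality, $\|\bar\theta_{k+1}-\theta_{PS}\|\le r/2$. All phases succeed with probability at least $1-2Ke^{-\bar d}\ge0.9$.

**Deployments and privacy.** Summing geometric series,
$$\sum_kN_k=O\Big(\sum_k\Big[\frac{s^2\alpha^2}{r_k^2}+\frac M{\tilde\mu}\Big(\frac{s\alpha}{r_k}+1\Big)\Big]\Big)=O\big(\Psi(M/\tilde\mu)^2\big).$$
On every database, a step has sensitivity at most $2c_k/m$. It contributes $4\bar d/m^2$ to the sum in Fact 1(i). All deployed models are functions of the noisy averages, which proves privacy. ∎

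## C Proof of Theorem 2

The instance hides the stable point behind a sequence of random directions at decreasing scales. A response reveals nothing about later directions until a deployed model correlates with the current one. Each such correlation leaves a trace of the individuals in the public record, and these traces add up.

### C.1 The instances

Take $\ell(\theta;z)=\frac\mu2\|\theta-\frac L\mu z\|^2$ and write each record as $z=\frac\mu L\Phi$. Let $\nu=1/\kappa\le1/2$. A record is admissible exactly when $\Phi$ is $(1-\nu)$-Lipschitz, and its gradient is $\mu(\theta-\Phi(\theta))$.

Fix a sufficiently small absolute constant $\eta>0$. Constants in expressions $O(\eta)$ do not depend on $\eta$. The constant $C$ in Theorem 2 is chosen after $\eta$.

Choose integers $1\le m'\le m$ and $1\le J\le H$, and a scale $r_1>0$. Put
$$\omega=\nu m/m',\qquad r_j=\eta^{j-1}r_1,\qquad k_0=\lfloor\Lambda/(4\varepsilon)\rfloor\ge\Lambda/(8\varepsilon).$$
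Split $m'$ *active* individuals into $n=\lceil m'/k_0\rceil$ groups of size at most $k_0$. Members of group $i$ share a map $\Phi_i$. The remaining individuals are *passive*, with $\Phi(\theta)=(1-\nu)\theta$.

Draw independent $u_j,\xi_{ij}\sim\mathcal N(0,I/d)$ for $i\le n$ and $j\le J$. For a parameter $b$ specified below, set
$$x_{ij}=u_j+b\,\xi_{ij},\qquad q_0=0,\qquad q_j=q_{j-1}+r_ju_j .$$

**Linear instance.** Here $J=1$, $b=1$, and $\Phi_i(\theta)=(1-\nu)\theta+\omega r_1x_{i1}$.

**Nested instance.** Here we require $\omega\le1/2$ and set $b^2=\eta/\omega$. For $j\le J$, writing $v=y-q_{j-1}$, define
$$Q_{ij}(y)=\tfrac12\|v\|^2-\tfrac32r_j\langle x_{ij},v\rangle+\tfrac1{25}r_j\sqrt{\|v\|^2+r_j^2}+\tfrac9{10}r_j^2 .$$
Let $Q_{i,J+1}(y)=\frac12\|y-q_J\|^2$, and define
$$Y_i^j(\theta)=\arg\min_y\Big\{\omega\max_{l\le j}Q_{il}(y)+\frac{1-\omega}2\|y-\theta\|^2\Big\},\qquad \Phi_i(\theta)=Y_i^{J+1}(\theta)+(\omega-\nu)\theta. \tag{6}$$
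The maximum is $1$-strongly convex, so the proximal map $Y_i^j$ is $(1-\omega)$-Lipschitz. Hence every record is admissible for every realization of the Gaussian vectors.

The *$j$-truncated database* uses $Y_i^j$ in place of $Y_i^{J+1}$. It depends only on $u_1,\dots,u_{j-1}$ and the $x_{il}$ with $l\le j$. The linear instance is its own truncation.

In both instances $\eta\le b^2\le\kappa$. Let $\mathcal E$ be the event that, for all $i,j,l$,
$$\big|\|u_j\|^2-1\big|\le\eta,\qquad \big|\|\xi_{ij}\|^2-1\big|\le\eta,\qquad b\,|\langle\xi_{ij},u_l\rangle|\le\eta .$$
Since $d\ge C\kappa H$ and $\log(nJ^2)=O(H)$, Gaussian concentration gives $\Pr(\mathcal E)\ge0.99$.

Finally, define
$$V_{ij}(\theta)=\operatorname{span}\{\theta,\ u_1,\dots,u_{j-1},\ x_{i1},\dots,x_{i,j-1}\},\qquad \tau=\frac{\sqrt{2J}+\sqrt{2\log(2TJ/\delta)}}{\sqrt d}.$$
These subspaces have dimension at most $2J$. Also $\tau^2=O(H/d)$, so $\tau\le\eta/4$ and $b\tau\le\eta$. We say that $\theta$ **exposes level $j$** if $\|\Pi_{V_{ij}(\theta)}u_j\|\ge\eta$ for some $i$.

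### C.2 Later levels remain hidden

**Lemma 4.** *On $\mathcal E$, the nested instance has the following properties.*

*(i) $\theta_{PS}=q_J$. The active gradients there equal $-\mu(\omega-\nu)q_J$, and the passive ones equal $\mu\nu q_J$.*

*(ii) If $\theta$ does not expose level $j$, and $\|\Pi_{V_{il}(\theta)}\xi_{il}\|\le\tau$ for all $l\le J$, then $Y_i^{J+1}(\theta)=Y_i^j(\theta)$.*

*Proof.* Fix $i$ and $j\le J$. Write
$$r=r_j,\qquad v=y-q_{j-1},\qquad \Gamma=\sqrt{\|v\|^2+r^2},\qquad h=\tfrac12u_j+\tfrac32b\xi_{ij}.$$
Expanding the square gives
$$Q_{ij}(y)-\tfrac12\|y-q_j\|^2=r\Big[-\langle h,v\rangle+\frac\Gamma{25}+\Big(\frac25+O(\eta)\Big)r\Big]. \tag{7}$$

(i) At $y=q_J$ we have $v=\sum_{l\ge j}r_lu_l$. Thus $\langle h,v\rangle=(\frac12+O(\eta))r$, $\Gamma=(\sqrt2+O(\eta))r$, and $\|q_J-q_j\|=O(\eta)r$. By (7),
$$Q_{ij}(q_J)=r^2\Big(-\frac12+\frac{\sqrt2}{25}+\frac25+O(\eta)\Big)<0 .$$
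Since $Q_{i,J+1}$ is nonnegative and vanishes at $q_J$, this point minimizes the full maximum. Hence $Y_i^{J+1}(q_J)=q_J$, which gives the stated gradients. They average to zero because $m'/m=\nu/\omega$.

(ii) Let $y=Y_i^j(\theta)$. The optimality condition in (6) has the form
$$(1-\omega)(y-\theta)+\omega\sum_{l\le j}\lambda_l\big[(1+\chi_l)(y-q_{l-1})-\tfrac32r_lx_{il}\big]=0,$$
where $\lambda_l,\chi_l\ge0$ and $\sum_l\lambda_l=1$. The coefficient of $y$ is at least one. Solving for $y$ shows that
$$v=v_0+a\,x_{ij},\qquad v_0\in V_{ij}(\theta),\qquad 0\le a\le\tfrac32\omega r. \tag{8}$$

Since $\omega b\le1$, we have $a\|x_{ij}\|=O(r)$ and $\|v_0\|=O(\Gamma)$. The hypotheses therefore give
$$\langle h,v_0\rangle\le\big(\tfrac12\eta+\tfrac32b\tau\big)\|v_0\|=O(\eta)\Gamma .$$
On $\mathcal E$, $\langle h,x_{ij}\rangle\le\frac12+O(\eta)+2b^2$. Using $\omega\le\frac12$ and $\omega b^2=\eta$, we get $a\langle h,x_{ij}\rangle\le(\frac38+O(\eta))r$. Since $\frac38<\frac25$, equation (7) yields
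$$Q_{ij}(y)\ge\tfrac12\|y-q_j\|^2+\big(\tfrac1{25}-O(\eta)\big)r\Gamma. \tag{9}$$

Now let $j<l\le J+1$. Then $\|q_{l-1}-q_j\|=O(\eta)r$ and $\|y-q_{l-1}\|=O(\Gamma)$. If $l\le J$, then $r_l\le\eta r$, and (8) shows that $y-q_{l-1}\in V_{il}(\theta)$. Consequently
$$|\langle x_{il},y-q_{l-1}\rangle|\le(\|u_l\|+b\tau)\|y-q_{l-1}\|=O(\Gamma).$$
Substituting these bounds into the definition of $Q_{il}$ gives, for every $l>j$,
$$Q_{il}(y)\le\tfrac12\|y-q_j\|^2+O(\eta)r\Gamma .$$

By (9), all later pieces lie strictly below $Q_{ij}$ at $y$. The full objective in (6) dominates the truncated objective everywhere and equals it at $y$. So they have the same minimizer and the same minimum value. ∎

### C.3 Exposing every level requires many individuals

**Lemma 5.** *Consider either instance and a learner that is private with public deployment. Suppose that for every realization in $\mathcal E$, its answer is within $\eta r_J$ of $\theta_{PS}$ with probability at least $2/3$. Then $m'\ge2$ and $m'\gtrsim b\sqrt J\,m_0$.*

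*Proof.* For a sequence of deployments and a level $j$, take the lexicographically first pair $(t,i)$ with $\|\Pi_{V_{ij}(\theta_t)}u_j\|\ge\eta$. Let $w_j$ be this projection, normalized to unit length. If there is no such pair, set $w_j=0$. The vector $w_j$ is a function of the deployments, the $u_l$, and the $\xi_{il}$ with $l<j$.

*Step 1: privacy limits each group's trace.* Let $\mathcal B_i$ be the event that at least one of the following fails:
$$\|\Pi_{V_{ij}(\theta_t)}\xi_{ij}\|\le\tau\ \text{ for all }t,j,\qquad\qquad \sum_{j\le J}\langle w_j,\xi_{ij}\rangle\le\sqrt{\frac{2J\log(2/\delta)}d}. \tag{10}$$

Suppose we run the learner with group $i$ replaced by passive individuals. Its deployments are then independent of $\xi_{i1},\dots,\xi_{iJ}$. Condition on its coins and on all other Gaussian vectors, and reveal the $\xi_{ij}$ in order. Fact 2 and a union bound show that $\mathcal B_i$ has probability at most $\delta$ in this run.

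Let $k_i\le k_0$ be the size of group $i$. Apply Fact 1(ii) for each fixed realization of the Gaussian vectors, and integrate. Since $e^{k_0\varepsilon}\le\delta^{-1/4}$, the real run satisfies $\Pr(\mathcal B_i)\le\delta^{3/4}(1+k_i)$. Thus (10) holds for all groups, except with probability at most $2m\delta^{3/4}\le0.01$.

*Step 2: a direction that the truncated run cannot see.* Define
$$\psi_j=\frac{b\,u_j-\sum_i\xi_{ij}}{\sqrt{n+b^2}}\sim\mathcal N(0,I/d). \tag{11}$$
This vector is uncorrelated with every $x_{ij}=u_j+b\xi_{ij}$. By joint Gaussianity, it is independent of all the vectors that determine the $j$-truncated database.

Run the learner on that database with the same coins as in the real run, obtaining deployments $\theta_t^{(j)}$. By Fact 2, except with probability at most $n\delta\le0.01$,
$$\|\Pi_{V_{ij}(\theta_t^{(j)})}\psi_j\|\le\tau\qquad\text{for all }t,i,j. \tag{12}$$
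With positive probability, $\mathcal E$, (10), (12) and accuracy all hold. Fix such an outcome.

*Step 3: every level leaves a trace.* The answer exposes every level. In the nested instance, $(\theta_T-q_{j-1})/r_j$ lies in $V_{ij}(\theta_T)$ and is within $O(\eta)$ of $u_j$. In the linear instance, $\theta_{PS}=r_1\bar x$, where $\bar x$ averages the $x_{i1}$ over the active individuals. There $\|\theta_T\|\le3r_1$ and $\langle\theta_T,u_1\rangle\ge(1-O(\eta))r_1$.

Let $t_j$ be the first time level $j$ is exposed. By Lemma 4(ii) and (10), the real and $j$-truncated responses agree at every real deployment before $t_j$. For the linear instance they always agree. By induction, $\theta_t=\theta_t^{(j)}$ for all $t\le t_j$.

Hence (12) gives $|\langle w_j,\psi_j\rangle|\le\tau$. Also $\langle w_j,u_j\rangle\ge\eta$. By (11),
$$\sum_i\langle w_j,\xi_{ij}\rangle\ge b\eta-\tau\sqrt{n+b^2}. \tag{13}$$

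*Step 4: comparison.* If $n\le b^2\eta^2/(8\tau^2)$, the right side of (13) is at least $b\eta/2$. Sum (13) over $j$ and the second inequality of (10) over $i$:
$$\frac{Jb\eta}2\le n\sqrt{\frac{2J\log(2/\delta)}d}.$$
This gives $n\gtrsim b\sqrt{Jd/\Lambda}$. In the remaining case, $n\gtrsim b^2d/H$. This implies the same bound, because $b^2\ge\eta$ and $d\ge H^3\ge H^2J$.

For large $C$ the bound forces $n\ge2$. Therefore $m'\ge2$ and $m'\ge k_0(n-1)\gtrsim b\sqrt J\,m_0$. ∎

### C.4 Choosing the parameters

*The third term of (1).* Use the nested instance with $m'=m$, so that $\omega=\nu$. Set $r_1=R/2$, and let $J$ be the largest integer with $\eta r_J\ge\alpha$. Then $1\le J\le H$ and $J\asymp\log(R/\alpha)$. On $\mathcal E$, we have $\|q_J\|\le R$ and all gradients vanish at $q_J$, so A4 holds. Lemma 5 with $b^2=\eta\kappa$ gives
$$m\gtrsim m_0\sqrt{\kappa\log(R/\alpha)}. \tag{14}$$

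*The first two terms.* If $s<24/\eta^2$, then (14) already proves the theorem. Otherwise set
$$J=1,\qquad r_1=\alpha/\eta,\qquad \omega_0=\eta^2s\nu/24,\qquad m'=\lceil\nu m/\omega_0\rceil\le m .$$
Then $\nu\le\omega\le\omega_0$. On $\mathcal E$, either instance satisfies
$$\|\theta_{PS}\|\le2r_1\le R,\qquad \max_i\|g_i^\star\|\le4\mu\omega r_1,\qquad \frac1m\sum_i\|g_i^\star\|\le6\mu\nu r_1 .$$
For the nested instance this follows from Lemma 4(i). For the linear instance, the passive and active gradients are $\mu r_1\nu\bar x$ and $\mu r_1(\nu\bar x-\omega x_{i1})$, and $\|x_{i1}\|\le2$.

Lemma 2(ii) with $B=6/\eta$ verifies A4, so Lemma 5 applies. It gives $m'\ge2$, and hence $m\gtrsim sm'$.

The linear instance gives $m'\gtrsim m_0$, so $m\gtrsim m_0s$. If $\omega_0>1/2$, then $s\gtrsim\kappa$, and this already implies $m\gtrsim m_0\sqrt{\kappa s}$. If $\omega_0\le1/2$, the nested instance is available and has $b\gtrsim\sqrt{\kappa/s}$. It again gives $m\gtrsim m_0\sqrt{\kappa s}$. Together with (14), this proves Theorem 2. ∎

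### C.5 Proof of Corollary 2

Use the same maps with $\nu=\mu/L$. The map $\theta-Y_i^j(\theta)$ is the gradient of the Moreau envelope of $\frac\omega{1-\omega}\max_{l\le j}Q_{il}$. This envelope is $\omega$-strongly convex and $1$-smooth. Thus $L(\theta-\Phi_i(\theta))$ is the gradient of a $\mu$-strongly convex, $L$-smooth function. The same holds for passive and linear records.

The proof of Lemma 4(ii) shows that full and truncated function values agree along with their gradients. The lower bound therefore applies unchanged, with gradient scale $L$ in place of $\mu$. For the upper bound, Lemma 1 holds with $\tilde\mu=\mu$, so §B applies with $M=L$. ∎

## D Proof of Theorem 3

We may increase $\sigma$ so that $\sigma\ge\tilde\mu\alpha/\sqrt d$. This adds at most $\sqrt\Lambda/\varepsilon$ to $m_0s$. The learner makes at most three releases, each with budget $(\varepsilon/3,\delta/3)$.

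**Step 1: a coarse center.** This step follows the ideas of propose-test-release (Dwork and Lei, 2009) and FriendlyCore (Tsfadia et al., 2022).

Put $D=11\sigma/\tilde\mu$. For each $i$, iterate $y\leftarrow y-\tilde\mu F_i(y)/(4L^2)$ from $0$ for a fixed number $O((L/\tilde\mu)^2\log(dR/\alpha))$ of steps. Call the result $a_i$; it depends only on record $i$. By Lemma 1, the iteration contracts to the zero of $F_i$, which lies within $\|g_i^\star\|/\tilde\mu$ of $\theta_{PS}$. Under A4, Markov's inequality shows that at least $0.99m$ of the $a_i$ lie within $D$ of $\theta_{PS}$.

Define
$$\pi_i=\Big(\frac2m\,\#\{j:\|a_j-a_i\|\le2D\}-1\Big)_+,\qquad W=\sum_i\pi_i .$$
Replacing one record changes every other weight by at most $2/m$, so $W$ has sensitivity at most $3$. If $W+\mathrm{Lap}(9/\varepsilon)\le3m/4$, output $0$ and stop. Otherwise release $\theta_0$, equal to $\sum_i\pi_ia_i/W$ (or $0$ if $W=0$) plus Gaussian noise calibrated to sensitivity $64D/m$.

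To check privacy, fix neighbors $S,S'$. If $W(S)<m/2$, the test passes on $S$ with probability at most $\delta/3$, since $m\ge C\Lambda/\varepsilon$.

If $W(S)\ge m/2$, some unchanged record has positive weight in both databases. Two points of positive weight in the same database lie within $2D$ of a common point, hence within $4D$ of each other. So both weighted distributions are supported in one ball of radius $4D$. Their unnormalized weights differ by at most $4$ in $\ell_1$, and their normalized weights by at most $16/m$. Their means therefore differ by at most $64D/m$.

Under A4, $W\ge0.97m$, and every point of positive weight lies within $3D$ of $\theta_{PS}$. Also $D\le11s\alpha$. So, with probability at least $0.9$, the test passes and
$$\|\theta_0-\theta_{PS}\|\le3D+O(Dm_0/m)\le3D+\alpha/2 .$$
If $\alpha\ge6D$, output $\theta_0$. Otherwise let $\mathcal X$ be the ball of radius $6D$ around $\theta_0$. On the event above, it contains $\theta_{PS}$.

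**Step 2: output perturbation.** Set $c=2G$ and $\tilde F_i(y)=F_i(y)-\frac{\tilde\mu}2(y-\theta_0)$. With $N_{\mathcal X}$ denoting the normal cone, consider the system
$$\frac{m\tilde\mu}2(\theta-\theta_0)+\sum_iv_i=0,\qquad v_i\in c\,\partial\|\cdot\|(\theta-y_i),\qquad v_i\in\tilde F_i(y_i)+N_{\mathcal X}(y_i). \tag{15}$$

In the variables $(\theta,y_1,\dots,y_m)$, this asks for a zero of a sum of two operators. One is $\tilde\mu/2$-strongly monotone and $O(mL)$-Lipschitz. The other is the subdifferential of the known convex function $\sum_i(c\|\theta-y_i\|+\iota_{\mathcal X}(y_i))$, where $\iota_{\mathcal X}$ is the convex indicator of $\mathcal X$.

The solution therefore exists and is unique. On every database it lies within $O(\sqrt m\,c/\tilde\mu)$ of $(\theta_0,\dots,\theta_0)$. Forward–backward iteration is a contraction and finds it to accuracy $c/(\tilde\mu m)$ in $O((mL/\tilde\mu)^2\log m)$ steps. Each step uses $m$ deployments.

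Suppose $(\theta,y_i,v_i)$ and $(\theta',y_i',v_i')$ satisfy the two inclusions in (15) for the same record. Adding their monotonicity inequalities gives
$$\langle v_i-v_i',\theta-\theta'\rangle\ge0. \tag{16}$$
For neighboring databases, subtract the first equations in (15). Apply (16) to the unchanged records, and use $\|v_i-v_i'\|\le2c$ for the changed one. This yields $\|\theta-\theta'\|\le4c/(\tilde\mu m)$. The computed point thus has sensitivity at most $6c/(\tilde\mu m)=O(s\alpha/m)$. Release it with Gaussian noise, following the output perturbation principle of Chaudhuri et al. (2011). Privacy of the whole learner follows by composition.

For accuracy, put $v_i^\star=\tilde F_i(\theta_{PS})$. Then $\|v_i^\star-g_i^\star\|\le33\sigma\le G$, and $(\theta_{PS},v^\star)$ satisfies the first equation of (15). For a non-outlier, $(\theta_{PS},\theta_{PS},v_i^\star)$ also satisfies both inclusions, so (16) applies. For an outlier, $\|v_i-v_i^\star\|\le4\|g_i^\star\|$. Subtracting as before and using Lemma 2,
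$$\frac{\tilde\mu}2\|\theta-\theta_{PS}\|\le\frac4m\sum_{\rm outliers}\|g_i^\star\|\le\frac{\tilde\mu\alpha}{16}.$$
The exact solution is therefore within $\alpha/8$ of $\theta_{PS}$. With probability at least $0.9$, the numerical error and the noise add at most $O(s\alpha m_0/m)\le\alpha/2$. The total success probability is at least $0.8$. ∎
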